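# Abnormal equality-constrained optimization problems: sharp estimates of perturbed solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth parametric problems with equality constraints in Banach spaces, at a solution where the constraints are strongly 2-regular and a Lagrange multiplier need not exist. For finite-dimensional parameters and under quadratic growth, Arutyunov and Izmailov bounded the displacement of nearby optimal solutions by the cube root of the perturbation, and asked whether this can be improved. We prove a square root estimate under these assumptions, and this order is best possible. The same estimate holds for arbitrary parameters if the derivative of the constraints has finite corank. With neither finiteness assumption, it holds up to a logarithmic factor, and a quadratic example in Hilbert space shows that this factor is exact. These results follow from a theorem on approximate solutions which needs no growth condition. For finite-dimensional 2-regular problems with a unique solution and quadratic growth, we also obtain a two-term expansion of the optimal value along directions for which the first adjoint problem is feasible and has regular constraints.

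**Key words.** parametric optimization – abnormal point – 2-regularity – quadratic growth – Hölder stability – Bernstein inequality

*Mathematics Subject Classification:* 90C31

## 1. Introduction. Known estimates

We deal with the family of problems

$$\begin{array}{l}\text{minimize } f(\sigma,x)\\ \text{subject to } x\in D(\sigma)\cap B,\end{array}\qquad D(\sigma)=\{x\in X\mid F(\sigma,x)=0\}.\tag{1}$$

Here $\Sigma$, $X$, $Y$ are real Banach spaces, and $f:\Sigma\times X\to\mathbf R$ and $F:\Sigma\times X\to Y$ are continuous. The set $B$ is a closed ball of positive radius whose center $\bar x$ solves (1) for $\sigma=\bar\sigma$. Let $\omega(\sigma)$ be the optimal value of (1), and for $\varepsilon\ge0$ put

$$S_\varepsilon(\sigma)=\{x\in D(\sigma)\cap B\mid f(\sigma,x)\le\omega(\sigma)+\varepsilon\},\qquad S(\sigma)=S_0(\sigma).$$

Subscripts on $f$ and $F$ denote partial derivatives, taken at $(\bar\sigma,\bar x)$ unless another point is shown.

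We work in the setting of Arutyunov and Izmailov [1]. Thus $f$ and $F$ are of class $C^2$ near $(\bar\sigma,\bar x)$, the third derivative $F_{xxx}$ exists at this point, and $Y_1=\operatorname{im}F_x$ is closed and has a closed complement $Y_2$. We write $P$ for the projector onto $Y_2$ along $Y_1$. The point $\bar x$ is *abnormal* if $Y_1\ne Y$. In that case the set of Lagrange multipliers $\Lambda=\{\lambda\in Y^*\mid f_x+F_x^*\lambda=0\}$ may be empty, and the classical sensitivity theory [5] does not apply.

The *quadratic growth condition* (QGC) requires that, for some $\gamma>0$ and some neighborhood $V$ of $\bar x$,

$$f(\bar\sigma,x)\ge\omega(\bar\sigma)+\gamma\|x-\bar x\|^2\quad\forall\,x\in D(\bar\sigma)\cap V.$$

The following is proved in [1] for points $x\in S(\sigma)$ close to $\bar x$. The regularity notions are recalled in section 2.

- The estimate
$$\|x-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/2})\tag{2}$$
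holds if the second-order approximation of the constraints isolates $\bar x$ [1, Theorem 11]. It also holds if $\Lambda\neq\emptyset$ and a second-order sufficient condition is satisfied, together with a solvability hypothesis such as (H1) below [1, Theorem 12]. In these two cases directional expansions of $\omega$ are available as well [1, Propositions 4 and 6].
- If $\dim\Sigma<\infty$, $F$ is strongly 2-regular, and (H1) and QGC hold, then
$$\|x-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/3}),\tag{3}$$
whether or not a multiplier exists [1, Theorem 10]. It is left open there whether (3) can be improved when $\Lambda=\emptyset$.

The basic results of the later theory for cone constraints [2] rest on first- or second-order sufficient conditions. For problem (1) with $\Lambda=\emptyset$, even the second-order condition with generalized (Fritz John) multipliers forces $\bar x$ to be an isolated feasible point [1, Lemma 3]. Gfrerer and Klatte [9] obtain Hölder estimates for stationary points and local minimizers under weak constraint qualifications and second-order conditions. Under the assumptions leading to (3), however, local minimizers can violate (2); see Example 1. We know of no earlier improvement of (3) under those assumptions.

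We prove that strong 2-regularity and QGC imply (2) whenever the operator $PF_\sigma$ has finite rank (Theorem 2). This covers $\dim\Sigma<\infty$, and so answers the question of [1]. It also covers arbitrary $\Sigma$ when $\operatorname{codim}Y_1<\infty$. Without the rank assumption we obtain

$$\|x-\bar x\|=O\left(\|\sigma-\bar\sigma\|^{1/2}\ln\frac1{\|\sigma-\bar\sigma\|}\right).\tag{4}$$

Neither order can be improved. Both estimates come from Theorem 1, which assumes no growth and allows nonisolated solutions. In finite dimensions, Theorem 3 then describes the asymptotics of $\omega$ without assuming that a multiplier exists.

The idea is as follows. At distance $t$ from $\bar x$, the perturbation can lower the objective by an amount of order $\|\sigma-\bar\sigma\|/t$, while QGC raises it by an amount of order $t^2$. Balancing the two gives (3). We show that a decrease available far from $\bar x$ is matched by one available close to $\bar x$. This uses the central symmetry of the quadratic approximation of the constraints, and the analyticity of its solutions. Uniformity in the direction of perturbation comes from Bernstein-type inequalities, for which we use the method of Bautin ideals [8], [11], [14].

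## 2. Preliminaries

In all proofs and auxiliary statements we take $\bar\sigma=0$, $\bar x=0$ and $f(0,0)=0$. Set

$$a=f_x,\qquad A=F_x,\qquad Q=\tfrac12PF_{xx},\qquad J=-PF_\sigma,$$

$$\Phi(\xi)=A\xi+Q[\xi,\xi],\qquad T=\Phi^{-1}(0).$$

If $\Phi(\xi)\in Y_2$, then $A\xi=0$. Hence

$$\Phi(s\xi)=s^2\Phi(\xi)\quad\text{for all } s\in\mathbf R,\ \text{ provided }\Phi(\xi)\in Y_2.\tag{5}$$

### 2.1. 2-regularity and rescaled constraints

We say that a bounded linear operator *covers with constant* $K$ if every $y$ in its target space has a preimage of norm at most $K\|y\|$. The following notions are those of [1]; see also [4].

**Definition 1.** The mapping $F$ is *2-regular with respect to* $\xi$ if $\Phi'(\xi)$ is onto. It is *strongly 2-regular* if there are $\nu_0,K_0>0$ such that $\Phi'(\xi)$ covers with constant $K_0$ whenever $\|\xi\|=1$, $\|A\xi\|\le\nu_0$ and $\|PF_{xx}[\xi,\xi]\|\le\nu_0$.

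For $\dim X<\infty$, the latter property amounts to 2-regularity with respect to every $\xi\in T\setminus\{0\}$. Hypothesis (H1) of [1] asks for 2-regularity with respect to at least one element of $T$.

From here to the end of section 5, $F$ is strongly 2-regular. Since $\Phi'(s\xi)=(I-P+sP)\Phi'(\xi)$, we can fix $\nu,K>0$ such that $\Phi'(\xi)$ covers with constant $K$ for all $\xi$ in

$$\Omega=\{\xi\in X\mid 1/2\le\|\xi\|\le2,\ \|\Phi(\xi)\|\le\nu\}.$$

We also fix $\delta\in(0,1/4]$ with $8K\|Q\|\delta\le1$, and put $\rho=\min\{\nu/2,\ \delta/(8K)\}$.

For $t>0$ we rescale the constraints as in the proof of [1, Theorem 4]:

$$G_t(\sigma,\xi)=t^{-1}(I-P)F(\sigma,t\xi)+t^{-2}PF(\sigma,t\xi).$$

Let $G_t'$ be the derivative in $\xi$. For each fixed $R>0$, the following relations hold as $t\to0+$, uniformly in $\|\xi\|\le R$ and $\|\sigma\|\le Rt^2$:

$$G_t'(\sigma,\xi)=\Phi'(\xi)+O(t),\tag{6}$$

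$$G_t(\sigma,\xi)=G_t(0,\xi)-t^{-2}J\sigma+O(\|\sigma\|/t),\tag{7}$$

$$G_t(\sigma,\xi)=\Phi(\xi)-t^{-2}J\sigma+O(t).\tag{8}$$

Indeed, the smoothness assumptions give

$$F_x(\sigma,x)=A+F_{xx}[x,\cdot]+O(\|x\|^2+\|\sigma\|),$$

$$F(\sigma,x)-F(0,x)=F_\sigma\sigma+O(\|\sigma\|(\|x\|+\|\sigma\|)).$$

As $PA=0$, these yield (6) and (7). To get (8), integrate (6) with $\sigma=0$ along $[0,\xi]$ and use (7).

We need the Lyusternik–Graves theorem [10] in the following form.

**Lemma 1.** *Let $G$ be a $C^1$ mapping between Banach spaces, defined near the ball $\|\zeta-\zeta_0\|\le r$. Assume that $\|G'(\zeta)-M\|\le1/(2k)$ on this ball, where the operator $M$ covers with constant $k$, and that $2k\|G(\zeta_0)\|\le r$.*

*Then $G$ has a zero within distance $2k\|G(\zeta_0)\|$ of $\zeta_0$.*

*Proof.* Put $\zeta_{i+1}=\zeta_i+w_i$, where $Mw_i=-G(\zeta_i)$ and $\|w_i\|\le k\|G(\zeta_i)\|$. The mean value theorem gives $\|G(\zeta_{i+1})\|\le\|G(\zeta_i)\|/2$. Hence the iterates stay in the ball and converge to the required zero. □

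**Lemma 2.** *There exists $t_0>0$ with the following property. Let $G=\Phi-y$ with $y\in Y$, or $G=G_t(\sigma,\cdot)$ with $0<t\le t_0$ and $\|\sigma\|\le t^2$. If $\xi\in\Omega$ and $\|G(\xi)\|\le\delta/(2K)$, then $G$ has a zero within distance $2K\|G(\xi)\|$ of $\xi$.*

*Proof.* For $\|\zeta-\xi\|\le\delta$ we have $\|\Phi'(\zeta)-\Phi'(\xi)\|\le2\|Q\|\delta\le1/(4K)$. By (6), also $\|G'(\zeta)-\Phi'(\zeta)\|\le1/(4K)$ if $t_0$ is small. Apply Lemma 1 with $M=\Phi'(\xi)$. □

The next fact is the primal form of Avakov's necessary optimality condition [3].

**Lemma 3.** *The functional $a$ vanishes on $T$.*

*Proof.* Let $h\in T$, $\|h\|=1$. By (8) and Lemma 2, $D(0)$ contains points $th+O(t^2)$ for all small $t>0$. Optimality of $\bar x$ gives $\langle a,h\rangle\ge0$, and the same applies to $-h$. □

### 2.2. Analytic branches

Let $\Pi_m=[-1,1]^m$. For a power series $\chi(u)=\sum_\alpha\chi_\alpha u^\alpha$ in $m$ variables, with coefficients in a Banach space, put $|\chi|_1=\sum_\alpha\|\chi_\alpha\|$. If this number is finite, then $\|\chi(u)\|\le|\chi|_1$ on $\Pi_m$.

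**Definition 2.** A linear mapping $E:\mathbf R^m\to Y_2$, $Eu=\sum_iu_ie_i$, is *admissible* if $\sum_i\|e_i\|\le\rho$. A *branch over* such a mapping $E$ is a power series $\chi$ with coefficients in $X$ such that $|\chi|_1\le2$ and

$$\|\chi(u)\|\ge1/2,\qquad\Phi(\chi(u))=Eu\qquad\forall\,u\in\Pi_m.$$

Every branch satisfies

$$\chi(u)\in\Omega,\quad\chi(0)\in T,\quad\|\chi(zu)-\chi(0)\|\le2z\qquad\forall\,u\in\Pi_m,\ z\in[0,1].\tag{9}$$

**Lemma 4.** *Assume that $E$ is admissible, $\hat u\in\Pi_m$, $\Phi(\hat\xi)=E\hat u$, and $3/4\le\|\hat\xi\|\le5/4$.*

*Then there is a branch $\chi$ over $E$ with $\chi(\hat u)=\hat\xi$.*

*Proof.* Let $\mathcal X$ and $\mathcal Y$ be the Banach spaces of power series of finite norm $|\cdot|_1$ that vanish at $\hat u$, with coefficients in $X$ and $Y$ respectively. The operator $M=\Phi'(\hat\xi)$ acts from $\mathcal X$ to $\mathcal Y$ coefficientwise.

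This action covers with constant $2K$. Indeed, $\hat\xi\in\Omega$, so for $y\in\mathcal Y$ we can choose preimages of the coefficients and obtain a series $\eta$ with $M\eta=y$ and $|\eta|_1\le K|y|_1$. Since $M\eta(\hat u)=0$, the series $\eta-\eta(\hat u)\in\mathcal X$ is also a preimage of $y$, and its norm is at most $2K|y|_1$.

By multiplication of series, $Q$ defines a bilinear mapping $\mathcal X\times\mathcal X\to\mathcal Y$ of norm at most $\|Q\|$. Define $G:\mathcal X\to\mathcal Y$ by

$$G(\eta)(u)=M\eta(u)+Q[\eta(u),\eta(u)]-E(u-\hat u).$$

Then $|G(0)|_1\le2\rho\le\delta/(4K)$, and $\|G'(\eta)-M\|\le1/(4K)$ for $|\eta|_1\le\delta$. Lemma 1 with $k=2K$ gives a zero $\eta$ with $|\eta|_1\le\delta\le1/4$. The series $\chi=\hat\xi+\eta$ is the required branch. □

Note that the kernel of $\Phi'(\hat\xi)$ need not be complemented. For an admissible $E$, put

$$\mathcal G(E)=\{\langle a,\chi(\cdot)\rangle\mid\chi\text{ is a branch over }E\}.$$

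By Lemma 3 and (9), each $g\in\mathcal G(E)$ satisfies $g(0)=0$ and $|g|_1\le2\|a\|$.

### 2.3. Bernstein-type inequalities

Lemma 5 is a polynomial version of Hironaka's division with norm estimates. Its use in Lemma 6 (i) follows the Bautin ideal method of [8], [11], [14]. Related inequalities for algebraic functions are proved in [7], [13]. We give the proofs, since we need a version for a supremum over an arbitrary bounded family of series.

**Lemma 5.** *Let $\mathcal I\ne\{0\}$ be the ideal of $\mathbf R[u_1,\dots,u_m]$ generated by $p_1,\dots,p_l$. Then there are $C,R\ge1$ such that*

$$|q(u)|\le CR^{\deg q}\,|q|_1\max_j|p_j(u)|\qquad\forall\,q\in\mathcal I\setminus\{0\},\ u\in\Pi_m.$$

*Proof.* Take a Gröbner basis $b_1,\dots,b_n$ of $\mathcal I$ for the lexicographic order [6, Chapter 2], normalized so that the leading term of $b_i$ is $u^{\alpha^i}$. Thus the leading monomial of every nonzero element of $\mathcal I$ is divisible by some $u^{\alpha^i}$.

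Let the integer $k$ exceed the degrees of all $b_i$. For $R_0\ge1$ put $r_j=R_0^{\,k^{m-j}}$ and $\|q\|_r=\sum_\alpha|q_\alpha|r^\alpha$. For monomials of degree less than $k$, the lexicographic order coincides with the order of the integers $\sum_j\alpha_jk^{m-j}$. Hence we can fix $R_0$ so large that

$$\|b_i-u^{\alpha^i}\|_r\le r^{\alpha^i}/2,\qquad i=1,\dots,n.$$

Let $cu^\alpha$ be the leading term of $q\in\mathcal I$, and let $u^{\alpha^i}$ divide $u^\alpha$. Replace $q$ by $q-cu^{\alpha-\alpha^i}b_i\in\mathcal I$. This lowers the leading monomial, and decreases $\|q\|_r$ by at least $|c|r^\alpha/2\ge|c|/2$. Since the monomials are well ordered, finitely many such steps lead to the zero polynomial. The sum of the numbers $|c|$ over all steps is at most $2\|q\|_r\le2r_1^{\deg q}|q|_1$, where $q$ is the initial polynomial. Therefore

$$|q(u)|\le2r_1^{\deg q}\,|q|_1\max_i|b_i(u)|\qquad\forall\,u\in\Pi_m.$$

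Finally, each $b_i$ is a fixed polynomial combination of $p_1,\dots,p_l$, so $\max_i|b_i|$ is bounded on $\Pi_m$ by a constant times $\max_j|p_j|$. □

**Lemma 6.** *Let $\mathcal G$ be a nonempty family of real power series in $m$ variables such that $g(0)=0$ and $|g|_1\le M$ for all $g\in\mathcal G$. For $\theta\in(0,1]$ and $u\in\Pi_m$ put*

$$\mu_\theta(u)=\sup\{z^{-1/2}|g(zu)|\mid g\in\mathcal G,\ \theta\le z\le1\}.\tag{10}$$

(i) *There exist $\theta\in(0,1]$ and $C>0$, depending only on $\mathcal G$, such that*

$$|g(zu)|\le Cz\,\mu_\theta(u)\qquad\forall\,g\in\mathcal G,\ u\in\Pi_m,\ z\in[0,\theta].$$

(ii) *If $N\ge2$ is an integer and $\theta=1/(2N^2)$, then*

$$|g(zu)|\le z\left(9\theta^{-1/2}\mu_\theta(u)+10M2^{-N}\right)\qquad\forall\,g\in\mathcal G,\ u\in\Pi_m,\ z\in[0,\theta].$$

*Proof.* Let $g_k$ be the homogeneous part of $g$ of degree $k$, so that $g(zu)=\sum_{k\ge1}g_k(u)z^k$.

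(i) We may assume that $\mathcal G\ne\{0\}$. Consider the ideal generated by all $g_k$ with $g\in\mathcal G$ and $k\ge1$. By Hilbert's basis theorem, finitely many of these polynomials generate it. Let $N$ bound their degrees, and put

$$\beta(u)=\sup\{|g_k(u)|\mid g\in\mathcal G,\ 1\le k\le N\}\le M.$$

Lemma 5 gives $C_0>0$ and $R\ge1$ such that $|g_k(u)|\le C_0R^k\beta(u)$ for all $g\in\mathcal G$, $k\ge1$ and $u\in\Pi_m$. Hence, for $0\le z\le1/(2R)$,

$$|g(zu)|\le2C_0Rz\,\beta(u),\qquad\Big|\sum_{k>N}g_k(u)z^k\Big|\le2C_0(Rz)^{N+1}\beta(u).\tag{11}$$

Let $\theta\le1/(4R)$. By (10) and (11), the polynomial $w\mapsto\sum_{k\le N}g_k(u)\theta^kw^k$ is bounded in modulus on $[1,2]$ by $\mu_\theta(u)+2C_0(2R\theta)^{N+1}\beta(u)$. All norms on the polynomials of degree at most $N$ are equivalent. Taking the supremum over $g$, we get

$$\theta^N\beta(u)\le c_N\left(\mu_\theta(u)+2C_0(2R\theta)^{N+1}\beta(u)\right),$$

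where $c_N$ depends only on $N$. Fix $\theta$ so small that $2c_NC_0(2R)^{N+1}\theta\le1/2$. Then $\beta(u)\le2c_N\theta^{-N}\mu_\theta(u)$, and the first inequality in (11) proves (i).

(ii) Put $p(z)=\sum_{k=0}^Ng_{k+1}(u)z^k$. Then $|g(zu)/z-p(z)|\le M2^{-N}$ on $(0,1/2]$. Consequently $|p|\le\theta^{-1/2}\mu_\theta(u)+M2^{-N}$ on $[\theta,1/2]$.

By Chebyshev's inequality [12], a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|y|+\sqrt{y^2-1})^N$ at every real $y$ with $|y|\ge1$. The increasing affine map of $[\theta,1/2]$ onto $[-1,1]$ sends $0$ to $-(N^2+1)/(N^2-1)$. Hence

$$\max_{[0,\theta]}|p|\le\left(\frac{N+1}{N-1}\right)^N\max_{[\theta,1/2]}|p|\le9\max_{[\theta,1/2]}|p|,$$

because the factor decreases in $N$ and equals $9$ for $N=2$. Adding the truncation error proves (ii). □

## 3. An upper bound on the optimal value

We call $(\tau,E,u)$ a *representation* of $\sigma\in\Sigma$ if $E:\mathbf R^m\to Y_2$ is admissible and

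$$\tau>0,\qquad\tau\ge\|\sigma\|,\qquad u\in\Pi_m,\qquad J\sigma=\tau Eu.$$

We shall use two representations of $\sigma\ne0$. In both, $\tau=\ell\|\sigma\|$ with a constant $\ell\ge1$ independent of $\sigma$.

**(R1)** If $J$ has finite rank, fix an admissible $E$ with $\operatorname{im}E=\operatorname{im}J$. For large enough $\ell$, every $\sigma\ne0$ has a representation $(\ell\|\sigma\|,E,u)$ with this same $E$.

**(R2)** For arbitrary $J$, take $\ell=\max\{1,\|J\|/\rho\}$, $m=1$, $e_1=J\sigma/\tau$ and $u=1$. Here $E$ depends on $\sigma$.

The constants in Propositions 1 and 2 do not depend on the representation.

**Proposition 1.** *There exist $C_1,t_1>0$ with the following property. Let $(\tau,E,u)$ be a representation of $\sigma$ with $\mathcal G(E)\ne\emptyset$, and let $\theta\in(0,1]$ satisfy $\tau/\theta\le t_1^2$. Then*

$$\omega(\sigma)\le-\tau^{1/2}\mu_\theta(u)+C_1\tau/\theta,\tag{12}$$

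*where $\mu_\theta$ is defined by (10) for $\mathcal G=\mathcal G(E)$.*

*Proof.* Take a branch $\chi$ over $E$ and $z\in[\theta,1]$. Put $\xi=\chi(zu)$ and $s=(\tau/z)^{1/2}$. Then $s\le t_1$ and $\|\sigma\|\le s^2$. By (5) and (9), both $\xi$ and $-\xi$ belong to $\Omega$, and

$$\Phi(\pm\xi)=zEu=s^{-2}J\sigma.$$

Thus $G_s(\sigma,\pm\xi)=O(s)$ by (8). If $t_1$ is small, Lemma 2 gives points $x^\pm=\pm s\xi+O(s^2)$ in $D(\sigma)\cap B$. They satisfy $f(\sigma,x^\pm)=\pm s\langle a,\xi\rangle+O(s^2)$. Choosing the better sign, we get

$$\omega(\sigma)\le-\tau^{1/2}z^{-1/2}|\langle a,\chi(zu)\rangle|+C_1\tau/\theta,$$

with $C_1$ independent of all choices made. It remains to take the infimum over $\chi$ and $z$. □

The change of sign comes from the proof of [1, Theorem 7], where the resulting nonpositive term is discarded. We keep it, because it will cancel the leading term of the lower bound.

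## 4. Lower bounds and estimates of solutions

We first compare a feasible point that is far from $\bar x$, on the scale $\tau^{1/2}$, with a feasible point of the unperturbed problem. The first inequality in (13) is of the type given by Avakov's error bound [4]. The second identifies the change of the objective up to $O(\tau)$.

**Proposition 2.** *There exist $C_2,t_2>0$ with the following property. Let $(\tau,E,u)$ be a representation of $\sigma$, let $x\in D(\sigma)$, and assume that $t=\|x\|$ satisfies $2\tau^{1/2}\le t\le t_2$. Put $z=\tau/t^2$.*

*Then there are a branch $\chi$ over $E$ and a point $\tilde x\in D(0)\cap B$ such that*

$$\|x-\tilde x\|\le C_2\tau/t,\qquad\big|f(\sigma,x)-f(0,\tilde x)-t\langle a,\chi(zu)\rangle\big|\le C_2\tau.\tag{13}$$

*Proof.* All $O(\cdot)$ terms below are uniform in $x$, $\sigma$ and the representation, and $t_2$ is taken small. Note that $z\le1/4$ and $\|\sigma\|\le t^2z$.

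Put $\xi=x/t$. Since $G_t(\sigma,\xi)=0$ and $t^{-2}J\sigma=zEu$, relations (8) and (7) give

$$\Phi(\xi)=zEu+O(t),\qquad G_t(0,\xi)=zEu+O(tz).\tag{14}$$

As $\|zEu\|\le\nu/2$, we have $\xi\in\Omega$. Lemma 2 provides $\hat\xi=\xi+O(t)$ with $\Phi(\hat\xi)=zEu$. Lemma 4 then provides a branch $\chi$ with $\chi(zu)=\hat\xi$. Set $h=\chi(0)\in T$ and $\eta=\hat\xi-h$. By (9) and Lemma 3,

$$\|\eta\|\le2z,\qquad\langle a,\eta\rangle=\langle a,\chi(zu)\rangle.\tag{15}$$

We now move from $\xi$ by $-\eta$. By (6), $G_t'(0,\xi-s\eta)=\Phi'(\hat\xi-s\eta)+O(t)$ for $s\in[0,1]$. Together with (14) and (15), this gives

$$\begin{aligned}G_t(0,\xi-\eta)&=G_t(0,\xi)-\int_0^1G_t'(0,\xi-s\eta)\eta\,ds\\&=zEu-\big(\Phi(\hat\xi)-\Phi(h)\big)+O(tz)=O(tz).\end{aligned}$$

Moreover, $1/2\le\|\xi-\eta\|\le3/2$ and $\xi-\eta=h+O(t)$, so $\xi-\eta\in\Omega$. By Lemma 2, $G_t(0,\cdot)$ has a zero $\tilde\xi=\xi-\eta+O(tz)$. The point $\tilde x=t\tilde\xi$ lies in $D(0)\cap B$, and

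$$x-\tilde x=t\eta+O(\tau).$$

Since $t\|\eta\|\le2\tau/t$, the first inequality in (13) follows. Finally,

$$f(\sigma,x)-f(0,\tilde x)=\langle a,x-\tilde x\rangle+O(t\|x-\tilde x\|+\|\sigma\|)=t\langle a,\eta\rangle+O(\tau),$$

and (15) gives the second inequality. □

Put $\kappa(\bar\sigma)=0$, and for $\sigma\neq\bar\sigma$ put

$$\kappa(\sigma)=\begin{cases}\|\sigma-\bar\sigma\|&\text{if }PF_\sigma\text{ has finite rank},\\[2pt] \|\sigma-\bar\sigma\|\,\ln^2\|\sigma-\bar\sigma\|&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Assume that $F$ is strongly 2-regular.*

*Then there exist $C>0$ and a neighborhood $U$ of $\bar x$ such that the following holds for all $\sigma$ close to $\bar\sigma$. For every $\varepsilon\ge0$ and every $x\in S_\varepsilon(\sigma)\cap U$, there is a point $\tilde x$ with*

$$\tilde x\in S_{\varepsilon+C\kappa(\sigma)}(\bar\sigma),\qquad\|x-\tilde x\|\le C\kappa(\sigma)^{1/2}.$$

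*Proof.* Let $U=\{x\mid\|x\|\le t_2\}$. For $\sigma=0$ take $\tilde x=x$. For small $\sigma\ne0$ we choose a representation $(\tau,E,u)$ and a number $\theta\in(0,1]$ as follows.

If $J$ has finite rank, use (R1). The family $\mathcal G(E)$ does not depend on $\sigma$. Take $\theta$ from Lemma 6 (i), or $\theta=1$ if this family is empty.

If $J$ has infinite rank, use (R2), and take $\theta=1/(2N^2)$ with $N=\lceil\log_2(1/\tau)\rceil$. Then $2^{-N}\le\tau\le\tau^{1/2}$. Whenever $\mathcal G(E)\neq\emptyset$, Lemma 6 (ii) applies with $M=2\|a\|$.

In both cases

$$\tau\le\tau/\theta=O(\kappa(\sigma)),\tag{16}$$

so $\tau/\theta\le t_1^2$ for small $\sigma$. In both cases there is also a constant $c\ge2$, independent of $\sigma$, such that

$$|g(zu)|\le cz\theta^{-1/2}\big(\mu_\theta(u)+\tau^{1/2}\big)\qquad\forall\,g\in\mathcal G(E),\ z\in[0,\theta].\tag{17}$$

Let $x\in S_\varepsilon(\sigma)\cap U$ and $t=\|x\|$. If $t\le c(\tau/\theta)^{1/2}$, then $\tilde x=0$ has the required properties by (16).

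Suppose that $t>c(\tau/\theta)^{1/2}$. Then $t>2\tau^{1/2}$ and $z=\tau/t^2<\theta$. Take $\chi$ and $\tilde x$ from Proposition 2. In particular $\mathcal G(E)\ne\emptyset$, and $\|x-\tilde x\|\le C_2\tau^{1/2}$. By (17),

$$t\,|\langle a,\chi(zu)\rangle|\le\frac{c\tau}{t\theta^{1/2}}\big(\mu_\theta(u)+\tau^{1/2}\big)\le\tau^{1/2}\mu_\theta(u)+\tau.$$

Using (13), then the inclusion $x\in S_\varepsilon(\sigma)$, and then (12), we obtain

$$\begin{aligned}f(0,\tilde x)&\le f(\sigma,x)+\tau^{1/2}\mu_\theta(u)+(C_2+1)\tau\\&\le\varepsilon+\omega(\sigma)+\tau^{1/2}\mu_\theta(u)+(C_2+1)\tau\\&\le\varepsilon+C_1\tau/\theta+(C_2+1)\tau.\end{aligned}$$

In view of (16), this completes the proof. □

We can now state the main result.

**Theorem 2.** *Assume that $F$ is strongly 2-regular and QGC holds with constant $\gamma$.*

*Then there exist $C>0$ and a neighborhood $U$ of $\bar x$ such that, for all $\sigma$ close to $\bar\sigma$ and all $\varepsilon\ge0$,*

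$$\|x-\bar x\|\le(\varepsilon/\gamma)^{1/2}+C\kappa(\sigma)^{1/2}\qquad\forall\,x\in S_\varepsilon(\sigma)\cap U.\tag{18}$$

*In particular, estimate (4) holds uniformly in $x\in S(\sigma)\cap U$. If $PF_\sigma$ has finite rank, as it does when $\dim\Sigma<\infty$ or $\operatorname{codim}Y_1<\infty$, then so does estimate (2).*

*If, in addition to strong 2-regularity and QGC, $\dim X<\infty$, (H1) holds and $S(\bar\sigma)=\{\bar x\}$, then*

$$\sup_{x\in S(\sigma)}\|x-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/2}).$$

*Proof.* If $U$ and $\|\sigma\|$ are small, the point $\tilde x$ of Theorem 1 lies in $V$. Then $\gamma\|\tilde x\|^2\le\varepsilon+C\kappa(\sigma)$, and the triangle inequality gives (18) with a larger $C$.

In the last assertion, (H1) implies $\dim Y\le\dim X<\infty$, so $PF_\sigma$ has finite rank. By [1, Theorem 6], the three additional assumptions ensure that $S(\sigma)\ne\emptyset$ for small $\sigma$ and that $\sup_{x\in S(\sigma)}\|x\|\to0$ as $\sigma\to0$. Hence $S(\sigma)\subset U$ for small $\sigma$. □

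When $\dim X=\infty$, we do not claim that $S(\sigma)\cap U$ is nonempty.

The exponent $1/2$ cannot be increased if $PF_\sigma\ne0$. Indeed, $PF(\sigma,x)=0$ implies $\|J\sigma\|=O(\|x\|^2+\|\sigma\|^2)$. So if $Jd\ne0$, all points of $D(\bar\sigma+td)$ are at distance at least a constant times $t^{1/2}$ from $\bar x$, for small $t>0$. Example 2 shows that the logarithm in (4) is exact as well.

Theorem 1 also applies to nonisolated solutions and to other rates of growth.

**Corollary 1.** *Assume that $F$ is strongly 2-regular and that, for some $\gamma,p>0$,*

$$f(\bar\sigma,x)\ge\omega(\bar\sigma)+\gamma\operatorname{dist}(x,S(\bar\sigma))^p\quad\text{for all }x\in D(\bar\sigma)\text{ close to }\bar x.$$

*Then there exist $C>0$ and a neighborhood $U$ of $\bar x$ such that, for all $\sigma$ close to $\bar\sigma$, $\varepsilon\ge0$ and $x\in S_\varepsilon(\sigma)\cap U$,*

$$\operatorname{dist}(x,S(\bar\sigma))\le C\left(\kappa(\sigma)^{1/2}+(\varepsilon+\kappa(\sigma))^{1/p}\right).$$

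*Proof.* Apply the growth inequality to the point $\tilde x$ of Theorem 1. □

## 5. Asymptotic behavior of the optimal value

In this section $X$ and $Y$ are finite-dimensional. Fix $d\in\Sigma\setminus\{0\}$. The *first adjoint problem* of [1] is

$$\begin{array}{l}\text{minimize }\langle a,\xi\rangle\\ \text{subject to }\xi\in T(d)=\{\xi\in X\mid\Phi(\xi)=Jd\}.\end{array}\tag{19}$$

Let $\omega_1(d)$ be its optimal value and $S_1(d)$ its solution set. Put

$$\varphi(\xi)=\langle f_\sigma,d\rangle+\tfrac12f_{xx}[\xi,\xi],$$

$$\Psi(\xi)=(I-P)\left(F_\sigma d+\tfrac12F_{xx}[\xi,\xi]\right)+P\left(F_{\sigma x}[d,\xi]+\tfrac16F_{xxx}[\xi,\xi,\xi]\right).$$

If $F$ is 2-regular with respect to $\xi\in S_1(d)$, then (19) has a unique Lagrange multiplier $\lambda(\xi)$ at $\xi$, defined by $a+\Phi'(\xi)^*\lambda(\xi)=0$. For such $\xi$ set

$$\psi(\xi)=\varphi(\xi)+\langle\lambda(\xi),\Psi(\xi)\rangle.$$

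The third derivative of $F$ enters here much as it does in Avakov's second-order conditions [3].

**Theorem 3.** *Assume that $X$ and $Y$ are finite-dimensional, $F$ is strongly 2-regular, $S(\bar\sigma)=\{\bar x\}$, and $T(d)\ne\emptyset$.*

*Then $S_1(d)\ne\emptyset$, and the following assertions hold as $t\to0+$.*

(i) $\omega(\bar\sigma+td)\ge\omega(\bar\sigma)+\omega_1(d)t^{1/2}+o(t^{1/2})$.

(ii) *If $F$ is 2-regular with respect to every $\xi\in T(d)$, then*

$$\omega(\bar\sigma+td)=\omega(\bar\sigma)+\omega_1(d)t^{1/2}+O(t).$$

(iii) *If QGC holds together with the assumption of (ii), then $\psi$ attains its minimum on $S_1(d)$, and*

$$\omega(\bar\sigma+td)=\omega(\bar\sigma)+\omega_1(d)t^{1/2}+t\min_{\xi\in S_1(d)}\psi(\xi)+o(t).$$

*Moreover, for any choice of $x(t)\in S(\bar\sigma+td)$, the quotients $(x(t)-\bar x)/t^{1/2}$ stay bounded, and all their limit points minimize $\psi$ on $S_1(d)$.*

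*Proof.* Let $\xi\in T(d)$ have large norm. By (5), $\Phi(\xi/\|\xi\|)=Jd/\|\xi\|^2$. By Lemma 2, $\xi/\|\xi\|$ is within $O(\|\xi\|^{-2})$ of $T$, so Lemma 3 gives $\langle a,\xi\rangle=O(1/\|\xi\|)$. The set $T(d)$ is closed and symmetric. Hence either $a$ vanishes on it, or the infimum in (19) is negative and attained. In both cases $S_1(d)\ne\emptyset$.

Consider $s_k\to0+$ with $\limsup_k\omega(s_k^2d)\le0$. Since $B$ is compact, $S(s_k^2d)\neq\emptyset$ for large $k$. Take any $x^k\in S(s_k^2d)$. Every limit point of $\{x^k\}$ lies in $S(0)$, so $x^k\to0$. Put $\xi^k=x^k/s_k$. After passing to a subsequence, one of two cases occurs.

*Case A:* $\|\xi^k\|\to\infty$. For large $k$, Proposition 2 applies to $x^k$ with representation (R2). By (5), the point $\|\xi^k\|\chi(zu)$ belongs to $T(d)$. Since $f(0,\tilde x)\ge0$, (13) yields

$$\omega(s_k^2d)\ge s_k\omega_1(d)-C_2\ell\|d\|s_k^2.\tag{20}$$

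*Case B:* $\xi^k\to\bar\xi$. Then $\bar\xi\in T(d)$ by (8), and

$$\omega(s_k^2d)=s_k\langle a,\bar\xi\rangle+o(s_k).\tag{21}$$

If (i) were false, there would be $c>0$ and $s_k\to0+$ with $\omega(s_k^2d)\le(\omega_1(d)-c)s_k$. This contradicts both (20) and (21), so (i) holds.

Now let the assumption of (ii) be satisfied. By Taylor's formula, uniformly for $\xi$ in bounded sets,

$$\begin{aligned}G_s(s^2d,\xi)&=\Phi(\xi)-Jd+s\Psi(\xi)+o(s),\\ f(s^2d,s\xi)&=s\langle a,\xi\rangle+s^2\varphi(\xi)+o(s^2).\end{aligned}\tag{22}$$

For $\xi\in S_1(d)$, choose $\eta=\eta(\xi)$ with $\Phi'(\xi)\eta=-\Psi(\xi)$. Then $\psi(\xi)=\varphi(\xi)+\langle a,\eta\rangle$ and $G_s(s^2d,\xi+s\eta)=o(s)$. By (6) and Lemma 1 with $M=\Phi'(\xi)$, the mapping $G_s(s^2d,\cdot)$ has a zero of the form $\xi+s\eta+o(s)$. Hence

$$\omega(s^2d)\le s\omega_1(d)+s^2\psi(\xi)+o(s^2)\qquad\text{for each }\xi\in S_1(d).\tag{23}$$

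In particular, the alternative above applies to every sequence $s_k\to0+$.

In Case B, (21) and (23) show that $\bar\xi\in S_1(d)$. Let $\eta=\eta(\bar\xi)$. From $G_{s_k}(s_k^2d,\xi^k)=0$ and (22) we get

$$\Phi(\xi^k-s_k\eta)-Jd=-s_k\Psi(\xi^k)-s_k\Phi'(\xi^k)\eta+o(s_k)=o(s_k).$$

By Lemma 1 with $M=\Phi'(\bar\xi)$, the set $T(d)$ contains a point $\xi^k-s_k\eta+o(s_k)$. Thus $\langle a,\xi^k\rangle\ge\omega_1(d)+s_k\langle a,\eta\rangle+o(s_k)$, and (22) gives

$$\omega(s_k^2d)\ge s_k\omega_1(d)+s_k^2\psi(\bar\xi)+o(s_k^2).\tag{24}$$

Every sequence $s_k\to0+$ therefore has a subsequence satisfying (20) or (24). With (23), this proves (ii).

Under QGC, Theorem 2 rules out Case A. Comparing (23) and (24), we see that every limit point $\bar\xi$ minimizes $\psi$ on $S_1(d)$, and (iii) follows. □

Assertions (i) and (ii) need no growth condition. For finite-dimensional 2-regular problems with a unique solution, they give a directional lower bound of the kind asked for in [1, section 7].

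If $\bar\lambda\in\Lambda$, then $\omega_1(d)=0$, $S_1(d)=T(d)$ and $\lambda(\xi)=(I-P)^*\bar\lambda$, so $\psi$ is the objective of the second adjoint problem of [1]. Assertion (iii) thus joins the expansions of [1, Propositions 4 and 6] in one formula, which remains valid when $\Lambda=\emptyset$ and $T\ne\{0\}$. On the other hand, those propositions require 2-regularity only on a dense subset of $T(d)$.

## 6. Examples

In both examples $\bar\sigma=0$, $\bar x=0$ and $B$ is arbitrary. Also $F_x=0$ and $f_x\ne0$, so that $P=I$, $\Phi=F(0,\cdot)$ and $\Lambda=\emptyset$.

*Example 1.* We take the constraints of [1, Example 2] with a different objective. Let $\Sigma=\mathbf R$, $X=\mathbf R^3$, $Y=\mathbf R^2$, and

$$f(\sigma,x)=x_1+x_2^2,\qquad F(\sigma,x)=(x_1^2+x_2^2-x_3^2,\ x_1x_3-\sigma).$$

Here $D(0)=T=\{x\mid x_1=0,\ x_2=\pm x_3\}$. The Jacobian of $\Phi$ has rank $2$ on $T\setminus\{0\}$, and $f=\|x\|^2/2$ on $D(0)$. So all assumptions of Theorem 2 hold.

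For $\sigma>0$, the feasible points are given by

$$|x_3|\ge\sigma^{1/2},\qquad x_1=\sigma/x_3,\qquad x_2^2=x_3^2-\sigma^2/x_3^2.$$

Hence $S(\sigma)=\{(-\sigma^{1/2},0,-\sigma^{1/2})\}$ for small $\sigma$, in agreement with (2).

Now consider the part of $D(\sigma)$ where $x_3>0$, which is open and closed in $D(\sigma)$. With $x_3=\sigma^{1/3}w$ we have $f=\sigma^{2/3}(w^{-1}+w^2)+O(\sigma)$ uniformly on this part. The minimum over it is attained at points with $x_3\sim(\sigma/2)^{1/3}$, and these points are local minimizers of (1).

Example 1 shows that the exponent $1/3$ in (3) is exact for *local* minimizers of the perturbed problem. Thus Theorem 2 cannot be derived from local optimality conditions for that problem alone.

*Example 2.* Let $H$ be the Hilbert direct sum of the Euclidean spaces $\mathbf R^n$ over odd $n\ge3$. Denote the coordinates of $v\in H$ by $v_{n,j}$, $1\le j\le n$. Define a continuous quadratic mapping $W:H\to H$ by

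$$W(v)_{n,1}=0,\qquad W(v)_{n,j+1}=\tfrac14v_{n,1}v_{n,j}\quad(1\le j<n).$$

Clearly $\|W(v)\|\le\|v\|^2/4$.

Let $\mathcal C_n$ be the Chebyshev polynomial of degree $n$. The recurrence $\mathcal C_{n+1}=2w\,\mathcal C_n-\mathcal C_{n-1}$ gives $|\mathcal C_n|_1\le3^n$. For odd $n$ we can therefore write

$$\mathcal C_n(w)^2=\sum_{j=1}^nc_{n,j}w^{2j},\qquad\sum_{j=1}^n|c_{n,j}|\le9^n.$$

Put $\beta_n=72^{-n}$ and $b_{n,j}=4^{j-1}\beta_nc_{n,j}$. Then $\sum_j|b_{n,j}|\le2^{-n}$, so $b\in H$. Let $\Sigma=H$, $X=\mathbf R^2\times H$ and $Y=\mathbf R\times H$, with Hilbert norms. For $x=(s,p,v)$ set

$$f(\sigma,x)=s^2+\langle b,v\rangle,\qquad F(\sigma,x)=\big(s^2-p^2-\|v\|^2,\ sv-W(v)-\sigma\big).$$

We check the assumptions. Let $\xi=(s,p,v)$ be a unit vector with $\|\Phi(\xi)\|\le\epsilon\le1/2$. The first component of $\Phi$ gives $|2s^2-1|\le\epsilon$, so $|s|\ge1/2$. The second gives $\|v\|/4\le\|sv-W(v)\|\le\epsilon$. Hence, as $\epsilon\to0$, such vectors approach the set of four points $(\pm1,\pm1,0)/\sqrt2$ uniformly. At these points

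$$\Phi'(\xi)(\dot s,\dot p,\dot v)=(2s\dot s-2p\dot p,\ s\dot v)$$

is onto. By Lemma 1, operators close to a surjective one cover with a common constant. Thus $F$ is strongly 2-regular, and (H1) holds. Taking $\epsilon=0$ shows that $D(0)=\{x\mid v=0,\ p=\pm s\}$. On this set $f=\|x\|^2/2$, so QGC holds.

Now put $w_n=\sin(\pi/(2n))$, so that $w_n\le1/2$ and $\mathcal C_n(w_n)^2=1$. Let $\sigma^n\in H$ have the single nonzero coordinate

$$\sigma^n_{n,1}=\tau_n=(\beta_nw_n/2)^2.$$

Take $x\in D(\sigma^n)$. Then $sv_{n,1}=\tau_n$, so $s\ne0$. Put $w=\tau_n^{1/2}/|s|$. Solving the second constraint coordinate by coordinate, we find that all blocks of $v$ other than the $n$th vanish, and

$$v_{n,j}=4^{1-j}s\,w^{2j},\qquad j=1,\dots,n.\tag{25}$$

The first constraint gives $|v_{n,1}|\le|s|$. Hence $w\le1$ and $\mathcal C_n(w)^2\le1$, and so

$$f(\sigma^n,x)=s^2+\beta_ns\,\mathcal C_n(w)^2\ge s^2-\beta_n|s|\ge-\beta_n^2/4.$$

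Equality throughout is possible only for $s=-\beta_n/2$. For this $s$ we have $w=w_n$, and (25) gives $\|v\|\le|s|/3$. The first constraint can then be solved for $p$, and the value $-\beta_n^2/4$ is attained.

Consequently, for large $n$ the set $S(\sigma^n)$ is nonempty, and each of its points has norm $\sqrt2\,|s|=\beta_n/\sqrt2$. Therefore

$$\frac{\|x\|}{\|\sigma^n\|^{1/2}}=\frac{\sqrt2}{w_n}\ge\frac{2\sqrt2}{\pi}\,n\quad\forall\,x\in S(\sigma^n),\qquad\ln\frac1{\|\sigma^n\|}=2n\ln72+O(\ln n).$$

Example 2 shows that the logarithm in (4) cannot be replaced by any function of smaller order, even for quadratic data in Hilbert spaces with right-hand side perturbations.

Nor can finite rank of $PF_\sigma$ be weakened to compactness in the statement about (2). To see this, replace $\sigma$ in $F$ by $\Gamma\sigma$, where the compact operator $\Gamma$ divides the $n$th block by $n$. At the parameter values $n\sigma^n\to0$, the ratio $\|x\|/\|n\sigma^n\|^{1/2}$ still tends to infinity.

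## 7. Concluding remarks

Under strong 2-regularity and QGC, the exact worst-case order of displacement of nearby solutions is (2) when $PF_\sigma$ has finite rank, and (4) in general. Strong 2-regularity cannot simply be omitted, as [1, Example 4] shows.

The result is specific to equality constraints, since Proposition 1 uses both $\xi$ and $-\xi$. If the inequality $x_3\ge0$ is added to Example 1, the global solutions move by an amount of order $\sigma^{1/3}$ for $\sigma>0$.

Two questions are not settled here. One is the best exponent in Corollary 1 for exact solutions when $p>2$. The other is the form of the expansion in Theorem 3 when $T(d)$ contains points at which 2-regularity fails.
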